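# A Dvoretzky–Kiefer–Wolfowitz inequality up to deformation for chance constraints with random convex obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study non-separable chance constraints that bound the probability that a point lies in a random union of $L$ compact convex subsets of the unit cube in $\mathbb R^d$. The distribution is unknown and the shapes are not parametrized. No finite number of samples estimates this probability uniformly. We prove that, in the absence of ties, it can be estimated uniformly *up to a small diffeomorphism determined by the samples*. For $d\ge2$, fixed confidence and accuracy $\gamma\le c/d^3$, order $d\ln(L/\gamma)/\gamma^2$ samples suffice. They recover the persistent homology of the level sets, and no estimator does so with fewer. We then consider geometric path planning with a pointwise risk constraint, where ties are allowed. In fixed dimension, polynomially many samples give a safe path that is nearly as short as any path of slightly smaller risk. No clearance assumption is needed.

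## I. Introduction

A chance constraint limits the probability that a decision is invalidated by uncertainty. When only samples are available, one wants a sampled constraint that is safe for every decision it accepts and that rejects no good decision needlessly. Vinod and Di Cairano [1] obtained such a constraint for *separable* inequalities $f(z)+g(\boldsymbol w)\le0$. They apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to $g(\boldsymbol w)$, so their sample size does not depend on the number of decision variables. In their motion planning example, the obstacles are balls with known centers and random radii. They leave more general constraints open. We consider *obstacles made of convex pieces whose positions and shapes are arbitrary and random*.

Existing distribution-free guarantees are of two kinds: those for one computed solution, and those for a whole feasible set.

Scenario theory is of the first kind. It gives a priori bounds for convex programs [2]. For general non-convex programs, its bounds depend on the observed size of a support subsample [3], and sharp bounds of this type are now known [4]. They have been used for obstacle avoidance [5]. The support subsample can be the entire sample, however, so these results do not prescribe a sample size that guarantees a safe and nearly optimal plan.

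Guarantees for a whole feasible set use a finite decision set [6], separability [1], [6], [7], a finite Vapnik–Chervonenkis dimension [8], or a Lipschitz constraint tightened by a margin [6], [9]. In motion planning, a margin inflates the obstacles and closes narrow passages, and the sample bound diverges as the clearance tends to zero. Topological guarantees for level sets [10], [11] likewise rest on uniform closeness of an estimate.

For general convex obstacles, uniform estimation fails. Take a disk with very many small disjoint caps, and remove each cap independently with probability $1/2$. Some caps then appear in every sample and others in none, although all have collision probability $1/2$.

The main contribution of this work is to show that *a small change of coordinates absorbs this failure* (Theorem 1). The sample size is optimal at small accuracies, and the change of coordinates cannot be omitted (Proposition 3). The same construction gives a safe, complete and nearly optimal path planner, up to a slack in the risk. Its sample size depends on neither the shapes of the pieces nor the width of the passages (Theorems 2 and 3). To our knowledge, these are the first such guarantees for unparametrized convex obstacles.

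Several ingredients are classical: symmetrization [12], [13], sample compression [14], and the replacement of convex sets by polytopes with the same intersection pattern [15]. Lemma 4 is a smooth form of Wegner's sweep [16], and the vector fields are glued as in the critical point theory of distance functions [17]. The choice of a flat scale in Theorem 3 is in the spirit of [18]. The new step is to use these flows to close the gap between an upper and a lower statistical bound.

## II. Preliminaries & Problem statement

Let $X=[0,1]^d$, and let $\|\cdot\|$ be the Euclidean norm. The letters $c,C$ denote positive absolute constants, and $C_d$ denotes a constant depending only on $d$. Their values may change between occurrences. Throughout, $\beta,\gamma,\tau\in(0,1/2]$. Probability spaces are complete, so projections of Borel events are measurable.

### A. True and sample collision probabilities

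For a random obstacle $O(\boldsymbol w)\subseteq X$ and i.i.d. samples $w_1,\dots,w_M$, define
$$p(x)=\mathbb P\{x\in O(\boldsymbol w)\},\qquad \hat p(x)=\frac1M\#\{j:x\in O(w_j)\}.\tag{1}$$
We use two standard facts from discrete geometry [19].

**Lemma 1** (Helly). *If finitely many convex sets in $\mathbb R^d$ have no common point, then some subfamily of at most $d+1$ of them has no common point.*

**Lemma 2.** *The sign vectors of $H$ hyperplanes partition $\mathbb R^d$ into at most $(2H+1)^d$ relatively open convex cells.*

### B. Problem statement

Consider the program
$$\begin{aligned}\text{minimize}\quad&f_0(z)\\ \text{subject to}\quad&z\in\mathcal Z,\qquad p(x)\le\varepsilon\quad\forall x\in\Gamma(z).\end{aligned}\tag{2}$$
The cost $f_0$ and the set $\mathcal Z$ are arbitrary, and $\Gamma(z)\subseteq X$ is the set of positions visited under the decision $z$. As in [1], the risk is bounded at each position separately. Replacing $p$ by $\hat p$ gives a constraint on a sample quantile of $\operatorname{dist}(x,O(\boldsymbol w))$.

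**Assumption 1.** *$O(\boldsymbol w)=\bigcup_{\ell=1}^LK_\ell(\boldsymbol w)$, where the pieces $K_\ell(\boldsymbol w)\subseteq X$ are measurable random compact convex sets. They may be empty, and they may depend on each other arbitrarily. Each sample reveals its pieces.*

Assumption 1 is in force throughout. The next assumption plays the role of the continuity assumption in [1]. Among our upper bounds, only Theorem 1 and Corollary 1 use it.

**Assumption 2** (No ties). *For all $x$ and $\ell$, $\mathbb P\{x\in\partial K_\ell(\boldsymbol w)\}=0$. For every closed box $R\subseteq X$ with nonempty interior, almost surely each intersection of $R$ with sampled pieces is empty or has nonempty interior.*

**Remark 1.** If the pieces stay at distance at least $\rho>0$ from $\partial X$, Assumption 2 holds after each sample is inflated by an independent radius uniform on $[0,\rho]$. The first condition is clear. For the second, a nonempty intersection acquires an interior as soon as all radii increase. Thus each line of direction $(1,\dots,1)$ contains at most one exceptional vector of radii. The value of $\rho$ enters none of our bounds.

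**Problem 1.** *Construct sampled inner and outer approximations of the constraint in (2), valid with probability $1-\beta$, and bound the gap between them. The number of samples must not depend on the decision space, the distribution or the shapes of the pieces.*

## III. Sample-based programming without separability

We first place each sampled piece between two polytopes. We then show that the polytopes bound $p$ from both sides. Finally, we show that a deformation closes the gap between these bounds.

### A. Polytopic approximation of (2)

Fix a finite list $\mathcal W$ of nonempty deterministic compact convex subsets of $X$, called *walls*, that includes $X$. Let $(K_i)$ be the family of all walls and all nonempty sampled pieces. Pieces are indexed by pairs $i=(j,\ell)$. For an index set $B$, write $K_B=X\cap\bigcap_{i\in B}K_i$, and use the same notation for other families.

If $K_B=\emptyset$, minimize $\sum_{i\in B}\|x-y_i\|^2$ over $x\in\mathbb R^d$ and $y_i\in K_i$. The residuals $u_i=x-y_i$ are unique by strict convexity. Define
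$$H_{B,i}=\Big\{y:\langle u_i,y\rangle\le\max_{y'\in K_i}\langle u_i,y'\rangle\Big\}.$$
If $K_B\ne\emptyset$, let $Q_B$ be the largest axis-parallel cube in $K_B$, possibly a point. Break ties by taking the lexicographically greatest center.

For a piece $K_i$, let
$$K_i^+=X\cap\bigcap_{B\ni i,\ K_B=\emptyset}H_{B,i},\qquad K_i^-=\operatorname{conv}\bigcup_{B:\ Q_B\subseteq K_i}Q_B,\tag{3}$$
where $|B|\le d+1$ in both expressions. For a wall, let $K_i^\pm=K_i$. Define $\hat p^\pm$ as in (1), with each sampled piece $K_i$ replaced by $K_i^\pm$.

The *patterns* $\sigma(x)$, $\sigma^\circ(x)$ and $\sigma^\pm(x)$ are the sets of pieces $i$ with $x\in K_i$, $x\in\operatorname{int}K_i$ and $x\in K_i^\pm$, respectively. A point is *critical* if it is the point of least norm in a nonempty $K_B$ with $|B|\le d$. Put $n=2LM+|\mathcal W|$.

**Proposition 1.**

*a) $K_i^-\subseteq K_i\subseteq K_i^+$. Adding samples can only enlarge $K_i^-$ and shrink $K_i^+$.*

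*b) For every index set $S$, if $K_S^+\neq\emptyset$, then $K_S^-\ne\emptyset$. If $K_S$ has nonempty interior, so does $K_S^-$.*

*c) For $2M$ samples, the patterns $\sigma^\pm(x)$ with $x\in X$, and $\sigma(b),\sigma^\circ(b)$ with $b$ critical, take at most $\Pi=n^{Cd^3}$ values.*

All proofs are in the Appendix.

### B. Tuning the sample-based approximations

**Proposition 2.** *If $M\ge C(d^3\ln n+\ln(1/\beta))/\gamma^2$, then with probability at least $1-\beta$,*
$$\hat p^-(x)-\gamma\le p(x)\le\hat p^+(x)+\gamma\qquad\forall x\in X.\tag{4}$$

Following [1], we form two programs by replacing $p(x)\le\varepsilon$ in (2) with
$$\text{(Safe-Approx):}\ \ \hat p^+(x)\le\varepsilon-\gamma,\qquad\text{(Unsafe-Approx):}\ \ \hat p^-(x)\le\varepsilon+\gamma.$$
On the event (4), every feasible point of (Safe-Approx) is feasible for (2). The value of (Unsafe-Approx) is a lower bound on the value of (2).

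### C. Closing the gap by a deformation

The difference $\hat p^+-\hat p^-$ need not be uniformly small. The main theorem removes the gap by moving the point of evaluation.

**Theorem 1** (DKW inequality up to deformation). *Let Assumptions 1 and 2 hold. Let $r\in(0,1/2]$ and $\Lambda=\ln\frac{dL}{\gamma r}$, and suppose*
$$M\ge C\left(\frac{d\Lambda+\ln(1/\beta)}{\gamma^2}+\frac{d^3\Lambda}{\gamma}\right).\tag{5}$$
*There is a diffeomorphism $\varphi$ of $\mathbb R^d$, depending only on the samples and $r$, with $\varphi(X)\subseteq X$ and $\|\varphi(x)-x\|_\infty\le r$ on $X$, for which the following holds. With probability at least $1-\beta$, for all $x\in X$:*

*a)* $\max\{p(x),\hat p(x)\}\le\min\{p(\varphi(x)),\hat p(\varphi(x))\}+\gamma$.

*b) On the segment from $x$ to $\varphi(x)$, we have $\hat p\ge\hat p(x)$ and $p\ge p(x)-\gamma$.*

In particular, we obtain the uniform confidence band
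$$\hat p(\varphi^{-1}(x))-\gamma\ \le\ p(x)\ \le\ \hat p(\varphi(x))+\gamma.$$
The sample quantile constraint $\hat p(\varphi(x))\le\varepsilon-\gamma$ is therefore safe. It accepts every $x\in X$ with $p(\varphi^2(x))\le\varepsilon-2\gamma$.

Part b) also controls features much smaller than $r$. Let $A_t=\{x\in X:p(x)\ge t\}$, and define $\hat A_t$ from $\hat p$ in the same way.

**Corollary 1.** *On the event of Theorem 1, for every $t$, $\varphi$ maps $A_t$ into $\hat A_{t-\gamma}$ and $\hat A_t$ into $A_{t-\gamma}$. The compositions $A_t\to A_{t-2\gamma}$ and $\hat A_t\to\hat A_{t-2\gamma}$ are homotopic to the inclusions. Hence the persistent homology modules of $(A_t)$ and $(\hat A_t)$ are $\gamma$-interleaved, in the sense of [20], in every degree.*

One may also read $O(\boldsymbol w)$ as the feasible set of a random convex or disjunctive constraint. Then $A_t$ is the chance constrained set at level $t$, and $\hat A_t$ is its usual sample approximation. Thus the two have the same components and holes, except for those that do not survive a change of $2\gamma$ in the level.

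### D. Discussion

*1) Can the deformation or the logarithm be removed?* Neither can be removed by any estimator.

**Proposition 3.** *Consider estimators that must succeed with probability at least $2/3$ under every law satisfying Assumptions 1 and 2.*

*a) For $d=2$ and $L=1$, no finite $M$ suffices to estimate $p$ with uniform error less than $1/4$.*

*b) For $d\ge2$, $L\ge1$ and $\gamma\le c/d^3$, producing a persistence module that is $\gamma$-interleaved with $(H_0(A_t))_t$ requires $M\ge c\,d\ln(L/\gamma)/\gamma^2$.*

In the range of part b), with $r=\gamma$ and $\beta=1/3$, the bound (5) is therefore optimal up to an absolute constant.

*2) Comparison with covering arguments:* A grid of mesh $r$ estimates the probability that the obstacle *meets* each grid cell. This probability can be one even when a perfectly safe passage crosses the cell. Theorem 1 compares only values of $p$ and $\hat p$ at points, so it moves such a passage without closing it.

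*3) Can the pieces be more general?* Differences of two convex sets already fail. An inscribed polygon minus the open disk is an arbitrary finite subset of a circle. For a uniformly random subset of sufficiently many points, $\max p=1/2$, whereas $\max\hat p=1$ with high probability. No map then satisfies Theorem 1a) with $\gamma<1/2$.

## IV. Application: Motion planning with stochastic obstacles

Fix a start and a target in $\operatorname{int}X$. A *path* is a continuous map $\pi:[0,1]\to\operatorname{int}X$ joining them. Its risk is $p(\pi)=\sup_\theta p(\pi(\theta))$, and $\hat p^\pm(\pi)$ is defined likewise. We consider the infinite-dimensional instance of (2)
$$J(\varepsilon)=\inf\{\operatorname{len}(\pi):p(\pi)\le\varepsilon\}.\tag{6}$$
Let $J_T(\varepsilon)$ be the same infimum over polygonal paths with at most $T$ links. Let $J_{\rm safe}(\varepsilon)$ and $J_{\rm unsafe}(\varepsilon)$ be the values of the two approximations of (6). Both are shortest path problems in polyhedral domains.

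For an integer $k\ge1$, let $\mathcal W_k$ consist of $X$, the two endpoints as singletons, and the nonempty sets
$$W(u,h)=\{x\in X:\langle u,x\rangle\ge h\},$$
where $u\in[-1,1]^d$ and $h\in[-d,d]$ have entries in $k^{-1}\mathbb Z$. These walls include the facets of $X$. Put $F=(2LMT)^{a_d}$, where $a_d$ is the constant in Lemma 5.

> **Algorithm 1: Planning from sampled obstacles**
>
> **Input:** $\varepsilon,\gamma,\tau,T$ and $M$ sampled obstacles.
>
> 1. Use the walls $\mathcal W_k$ with $k=\lceil F/\tau\rceil$.
> 2. Form the polytopes (3).
> 3. Return a feasible path of (Safe-Approx), with length as close to $J_{\rm safe}(\varepsilon)$ as desired.
> 4. *Optional:* return the lower bound $J_{\rm unsafe}(\varepsilon)$.

**Theorem 2.** *Let Assumption 1 hold, and suppose*
$$M\ge\frac{C_d}{\gamma^2}\left(\ln\frac{LT}{\gamma\tau}+\ln\frac1\beta\right).\tag{7}$$
*With probability at least $1-\beta$, Algorithm 1 has the following properties for all $\varepsilon$ simultaneously.*

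*a) Every feasible path of (Safe-Approx) has risk at most $\varepsilon$, and $J_{\rm unsafe}(\varepsilon)\le J(\varepsilon)\le J_{\rm safe}(\varepsilon)$.*

*b) If any continuous path has risk at most $\varepsilon-2\gamma$, then (Safe-Approx) has a feasible polygonal path.*

*c)* $J_{\rm safe}(\varepsilon)\le J_T(\varepsilon-2\gamma)+\tau$.

Parts a) and b) already hold with $T=1$ and $\tau=1/2$. The next theorem removes the restriction to $T$ links in part c).

**Theorem 3.** *There is an integer $T\le\exp\big((L/(\gamma\tau))^{C_d}\big)$, depending only on $d,L,\gamma,\tau$, such that every law satisfying Assumption 1 obeys*
$$J_T(\varepsilon+\gamma)\le(1+\tau)J(\varepsilon)\qquad\forall\varepsilon.$$
*With this $T$ and $M\ge(L/(\gamma\tau))^{C_d}+C_d\ln(1/\beta)/\gamma^2$, with probability at least $1-\beta$, the conclusions of Theorem 2 hold and*
$$J(\varepsilon)\le J_{\rm safe}(\varepsilon)\le(1+\tau)J(\varepsilon-3\gamma)+\tau\qquad\forall\varepsilon.$$

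These are bounds on the number of samples. For fixed $d$, the polytopes have size polynomial in $L,M,T$ and $1/\tau$, which is exponential for the $T$ of Theorem 3.

## V. Conclusion and Future Work

For random unions of convex sets without ties, the DKW inequality holds up to a small deformation. The underlying construction yields distribution-free guarantees for path planning without separability, parametrization or clearance.

The safety guarantee and the lower bound of Section III-B apply to arbitrary dynamics and costs. The a priori suboptimality bounds concern only geometric path length, and all our risk bounds are pointwise along the path. Open questions include suboptimality bounds under dynamics, the necessity of the term $d^3\Lambda/\gamma$ in (5), and whether $T$ in Theorem 3 can be polynomial.

## Appendix

### 1) Proof of Proposition 1

Part a) follows from (3).

For b), suppose $K_S=\emptyset$. By Lemma 1, $K_B=\emptyset$ for some $B\subseteq S$ with $|B|\le d+1$. By optimality, the residuals sum to zero and each $y_i$ maximizes $\langle u_i,\cdot\rangle$ over $K_i$. The residuals are not all zero. A common point $y$ of the $H_{B,i}$ would give
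$$0=\sum_i\langle u_i,y\rangle\le\sum_i\langle u_i,y_i\rangle=-\sum_i\|u_i\|^2<0.$$
Hence $\bigcap_{i\in B}H_{B,i}=\emptyset$ and $K_S^+=\emptyset$.

Now suppose $K_S\neq\emptyset$ and $S\ne\emptyset$. For each $i\in S$, the pairs $(s,x)$ with $s\ge0$ and $x+[-s,s]^d\subseteq K_i$ form a convex subset of $\mathbb R^{d+1}$. The pairs lexicographically greater than the pair describing $Q_S$ also form a convex set. Lemma 1, applied to these sets, gives $B\subseteq S$ with $|B|\le d+1$ and $Q_B=Q_S$. Thus $Q_S\subseteq K_S^-$, which proves b).

For c), there are at most $(n+1)^d$ critical points. On $X$, the pattern $\sigma^+$ is determined by the signs of at most $(d+1)(n+1)^{d+1}$ hyperplanes.

The cubes in (3), together with $X$, have at most $V=2^d(n+1)^{d+1}$ vertices. By Carathéodory's theorem, the inner polytope of each piece is a union of simplices on these vertices. Each such simplex is a face of a full-dimensional simplex on these vertices. Therefore $\sigma^-$ is determined by the signs of the at most $V^d$ hyperplanes that they span. Lemma 2 completes the count. ∎

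### 2) Proof of Proposition 2

Draw a second independent sample $w_{M+1},\dots,w_{2M}$. Suppose the first sample admits a point $x$ with $p(x)>\hat p^+(x)+\gamma$. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $M(p(x)-\gamma/2)$ of the new obstacles contain $x$.

Form the polytopes of the pooled sample. Let $I$ be the set of $j\le2M$ for which $x$ lies in a pooled outer polytope of sample $j$. By Proposition 1a), $I$ has at most $M\hat p^+(x)$ elements in the first half, and it contains every $j$ with $x\in O(w_j)$. So the second half exceeds the first by more than $\gamma M/2$ elements.

Swap $w_j$ and $w_{M+j}$ with probability $1/2$, independently for each $j$. This preserves the law and only relabels the pooled polytopes. Given the pooled sample before the swaps, there are at most $\Pi$ possible sets $I$. By Hoeffding's inequality, each shows the stated imbalance with probability at most $e^{-M\gamma^2/8}$.

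The upper bound in (4) thus fails with probability at most $2\Pi e^{-M\gamma^2/8}$. The same argument proves the lower bound, since inner polytopes lie in their pieces and grow under pooling. ∎

### 3) Two flows

Both flows come from one construction. Let $(P_i)$ be finitely many nonempty compact convex sets, and let $E$ be compact. For each $x\in E$, choose a target $\xi_x$ that lies in every $P_i$ containing $x$. Choose also an open ball $U_x\ni x$ that misses every other $P_i$.

Take a finite subcover $(U_{x_\nu})$ of $E$. Take smooth functions $\chi_\nu\ge0$, compactly supported in $U_{x_\nu}$, that sum to one on $E$. The field
$$v(y)=\sum_\nu\chi_\nu(y)(\xi_{x_\nu}-y)$$
is smooth and compactly supported, so it generates a flow of diffeomorphisms.

In a neighborhood of $P_i$, only the terms with $x_\nu\in P_i$ are nonzero. Let $G$ be a closed convex set containing their targets. The projection $\bar y$ of $y$ onto $G$ satisfies $\langle y-\bar y,\xi-y\rangle\le-\|y-\bar y\|^2$ for all $\xi\in G$. Hence, along orbits in that neighborhood,
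$$\frac{\mathrm d}{\mathrm dt}\operatorname{dist}(y,G)^2\le-2\Big(\sum_\nu\chi_\nu(y)\Big)\operatorname{dist}(y,G)^2.\tag{8}$$
Taking $G=P_i$ shows that *every $P_i$ is forward invariant*.

**Lemma 3** (Contraction). *Let $D_i\subseteq P_i$ be finitely many nonempty compact convex sets. Suppose that whenever some of the $P_i$ have a common point, the corresponding $D_i$ have a common interior point. Then there is a flow $(\Psi_s)$ that leaves each $P_i$ forward invariant and satisfies $\Psi_1(P_i)\subseteq D_i$ for all $i$.*

*Proof.* Take $E=\bigcup_iP_i$, and choose $\xi_x\in\bigcap_{i:\,x\in P_i}\operatorname{int}D_i$. The set $G_i=\operatorname{conv}\{\xi_{x_\nu}:x_\nu\in P_i\}$ is a nonempty compact subset of $\operatorname{int}D_i$. By (8), orbits starting in $P_i$ approach $G_i$ at the uniform rate $e^{-t}$. After a finite time they all lie in $D_i$. Rescale this time to one. ∎

**Lemma 4** (Sweep). *There is a diffeomorphism $\Theta$ that maps every piece and every wall into itself and has the following property. For each $x\in X$, some critical point $b$ satisfies $\sigma(x)\subseteq\sigma(b)$ and $\sigma^\circ(b)\subseteq\sigma(\Theta(x))$.*

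*Proof.* The point $b_S$ of least norm in any nonempty $K_S$ is critical. This is clear if $b_S=0$. Otherwise, apply Lemma 1 to the sets $K_i$, $i\in S$, and the open ball $\{y:\|y\|<\|b_S\|\}$. Some $K_B$ with $B\subseteq S$ and $|B|\le d$ misses the ball, so its point of least norm is $b_S$.

Around each critical point $b$, choose an open ball on which $\sigma^\circ(b)\subseteq\sigma(y)\subseteq\sigma(b)$. Let $E$ be $X$ minus these balls, and take $P_i=K_i$.

For $x\in E$, let $S$ index all the pieces and walls containing $x$, and set $\xi_x=b_S$. Since $x$ is not critical, $\|\xi_x\|<\|x\|$. We may therefore choose $U_x$ so small that $\langle y,\xi_x-y\rangle<0$ on it.

By compactness, $\|y\|^2$ decreases at a rate bounded away from zero while an orbit is in $E$. Since $X$ is forward invariant, every orbit starting in $X$ visits one of the balls before a common finite time. Let $\Theta$ be the flow at that time. The pattern $\sigma$ only grows along orbits, which gives both inclusions. ∎

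### 4) Proof of Theorem 1 and Corollary 1

*The deformation.* Cover $[0,1]$ by at most $3/r$ closed subintervals of positive length at most $r$, such that any two that meet overlap in positive length. As walls, take $X$ and the corresponding slabs of $X$ in each coordinate. Then $n\le2LM+3d/r+1$, and every nonempty intersection of walls is a box with nonempty interior.

By Assumption 2 and Proposition 1b), Lemma 3 almost surely applies to $K_i^-\subseteq K_i^+$. On the exceptional null set, let $\varphi$ be the identity. Otherwise define
$$\varphi=\Psi_1\circ\Theta\circ\Psi_1.$$
This map sends each wall into itself, which gives $\varphi(X)\subseteq X$ and the displacement bound. For $x\in X$, apply Lemma 4 at $\Psi_1(x)$. We obtain a critical point $b$ with
$$\sigma^+(x)\subseteq\sigma(b),\qquad\sigma^\circ(b)\subseteq\sigma^-(\varphi(x)),\qquad\sigma^+(x)\subseteq\sigma^-(\varphi(x)).\tag{9}$$

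*Estimates at critical points.* Let $\hat p^\circ(b)$ be the fraction of samples having a piece with $b$ in its interior. For a fixed index set $B$ with $|B|\le d$, the critical point depends on at most $d$ samples. Condition on those samples. By Assumption 2, each remaining sample contributes to $\hat p(b)$ and to $\hat p^\circ(b)$ with probability $p(b)$.

Apply Hoeffding's inequality with deviation $\gamma M/4$, use $d/M\le\gamma/4$, and take a union bound over $B$. Except with probability $2(n+1)^de^{-M\gamma^2/8}$, all critical points satisfy
$$\hat p(b)\le p(b)+\gamma/2,\qquad\hat p^\circ(b)\ge p(b)-\gamma/2.\tag{10}$$

*Estimates from inclusions.* Define
$$\Delta(x,y)=\mathbb P\{x\in K_\ell(\boldsymbol w)\text{ and }y\notin K_\ell(\boldsymbol w)\text{ for some }\ell\}.$$
An *upper pattern* of $x$ is $\sigma^+(x)$, or also $\sigma^\circ(x)$ if $x$ is critical. A *lower pattern* of $y$ is $\sigma^-(y)$, or also $\sigma(y)$ if $y$ is critical. We claim that, except with probability $2\Pi^22^{-\gamma M/4}$, for all $x,y\in X$,
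$$\text{an upper pattern of }x\text{ lies in a lower pattern of }y\ \Longrightarrow\ \Delta(x,y)\le\gamma/2.\tag{11}$$

Suppose $x,y$ violate (11), and draw a second sample. Since $\gamma M\ge16$, Chebyshev's inequality shows that, with conditional probability at least $1/2$, at least $\gamma M/4$ new samples realize the event defining $\Delta(x,y)$. Almost surely, $x$ lies on the boundary of no new piece.

Critical points remain critical under pooling. Let $\alpha$ and $\alpha'$ be the pooled patterns of $x$ and $y$, of the same types as in the violation. Let $I$ be the set of samples with a piece in $\alpha\setminus\alpha'$. By Proposition 1a), $I$ misses the first half. It contains the $\gamma M/4$ new samples just found.

There are at most $\Pi^2$ possible sets $I$. Under the random swaps of Appendix 2, a set with at least $\gamma M/4$ elements misses the first half with probability at most $2^{-\gamma M/4}$. This proves the claim.

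*Conclusion.* We have $\ln n\le\ln M+C\Lambda$. Moreover, $M\ge a\ln M$ whenever $a\ge3$ and $M\ge2a\ln a$. Thus (5) makes each of the two failure probabilities at most $\beta/2$.

By (9) and (11), the three numbers $\Delta(x,b)$, $\Delta(b,\varphi(x))$ and $\Delta(x,\varphi(x))$ are at most $\gamma/2$. The first two bounds give
$$p(x)\le p(b)+\gamma/2,\qquad p(\varphi(x))\ge p(b)-\gamma/2.$$
By (9) and (10),
$$\hat p(x)\le\hat p(b)\le p(b)+\gamma/2,\qquad\hat p(\varphi(x))\ge\hat p^\circ(b)\ge p(b)-\gamma/2.$$
These four inequalities prove a). A convex piece containing $x$ and $\varphi(x)$ contains the segment between them. So b) follows from the last inclusion in (9) and the bound on $\Delta(x,\varphi(x))$.

The inclusions in Corollary 1 follow from a). The homotopy moves $x$ linearly to $\varphi(x)$ and then to $\varphi^2(x)$. By b), it stays in the required level set. ∎

### 5) Proof of Proposition 3

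We use the standard second moment bound [21]. If a test distinguishes a law from a mixture of alternatives with both error probabilities at most $1/3$, then the $\chi^2$ divergence of the mixture from that law is at least $4/9$.

*Construction for b).* Set
$$m=\Big\lfloor\frac{L}{10d\gamma}\Big\rfloor,\qquad k=\big\lfloor\sqrt{m/d}\big\rfloor,\qquad\kappa=\frac L{2dm}.$$
For $\gamma\le c/d^3$ with $c$ small, we have $m\ge L$, $5\gamma\le\kappa\le10\gamma$, $(d+1)\kappa\le1/4$ and $k\ge(L/\gamma)^{1/6}$.

Let $G=\{1,\dots,m\}^d/(m+1)$. The $N=k^{d-1}$ grid points $(u,\|u\|^2)/(m+1)$, with $u\in\{1,\dots,k\}^{d-1}$, are the vertices of a polytope $R$. Around each vertex, cut off a small cap with an open halfspace. Make the caps disjoint, with exactly one grid point in each. Removing all of them leaves a nonempty compact convex set $R_0$.

Under the law $\mathbb P_0$, a fair coin selects one of two types of obstacle:

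- the polytope $R$, with each cap retained independently with probability $1/2$;
- the union of $L$ of the $m$ grid hyperplanes orthogonal to one axis, intersected with $\operatorname{conv}G$, where the axis and the $L$ hyperplanes are chosen uniformly.

For a vertex $a$, the law $\mathbb P_a$ differs only in retaining the cap at $a$ with probability $1/2+2\kappa$.

On $\operatorname{conv}G$, the hyperplanes contribute $\kappa$ to $p(x)$ for each coordinate of $x$ that is a grid value. Put $t_0=1/4+d\kappa$. For every $t\in(t_0,t_0+\kappa]$, it follows that $A_t=R_0$ under $\mathbb P_0$, and $A_t=R_0\cup\{a\}$ under $\mathbb P_a$.

*Removing ties.* Inflate as in Remark 1, and write $p_\rho$ for the resulting collision probability. Only finitely many uninflated pieces can occur. So, for small $\rho$, those within distance $\rho$ of any point $x$ have a common point $y$. Then $p(y)\ge p_\rho(x)$, and $p_\rho\ge p_\rho(x)$ on the segment $[x,y]$. Under $\mathbb P_0$, every level set in the window therefore remains connected.

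Under $\mathbb P_a$, take a small sphere around $a$ that separates $a$ from $R_0$. On this sphere $p\le t_0$. By compactness and the finiteness of the family, $p_\rho\le t_0$ there for small $\rho$. Thus $a$ and $R_0$ remain in different components throughout the window.

*The test.* Put $t=t_0+\kappa/2$, and let $(V_s)$ be $\gamma$-interleaved with $(H_0(A_s))$. The map $V_{t+\gamma}\to V_{t-\gamma}$ factors through $H_0(A_t)$, so it has rank at most one under $\mathbb P_0$. The map $H_0(A_{t+2\gamma})\to H_0(A_{t-2\gamma})$ factors through it, so it has rank at least two under $\mathbb P_a$. An estimator therefore yields a test.

We may reveal all the random choices to this test. The likelihood ratio of one sample is $1\pm4\kappa$ for the first type of obstacle, according to the state of the cap at $a$. It is $1$ for the second type. Under $\mathbb P_0$, the product of the ratios for $a$ and $a'$ has mean $1+8\kappa^2$ if $a=a'$, and mean $1$ otherwise. For a uniformly chosen $a$,
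$$\chi^2=\frac{(1+8\kappa^2)^M-1}{N}.$$
Hence $M\ge\ln(4N/9)/(8\kappa^2)\ge c\,d\ln(L/\gamma)/\gamma^2$.

*Part a).* Use only the first type of obstacle, with $R$ an $N$-gon in $\operatorname{int}X$. Let $\mathbb P_a$ always retain the cap at $a$, and inflate by a sufficiently small radius. All vertices have $p=1/2$ under $\mathbb P_0$, while $p(a)=1$ under $\mathbb P_a$. A uniform error below $1/4$ would distinguish the two cases. But $\chi^2\le2^M/N$, which tends to zero as $N\to\infty$. ∎

### 6) Proof of Theorem 2

The main step is deterministic. A polygonal curve may have any continuous monotone parametrization.

**Lemma 5** (Straightening). *There is a constant $a_d$ such that the following holds with $F=(2LMT)^{a_d}$, for the walls $\mathcal W_k$ with any $k$. Let $\pi$ be a path, and let $\lambda$ be a polygonal curve with at most $T$ links. Suppose $\|\pi(\theta)-\lambda(\theta)\|\le r$ for all $\theta$, where $r\ge1/k$. Then some polygonal path $\pi'$ with at most $F$ links satisfies*
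$$\hat p^+(\pi')\le\hat p^-(\pi),\qquad\operatorname{len}(\pi')\le\operatorname{len}(\lambda)+Fr.$$

*Proof.* *Step 1: walls that confine the path.* For each link of $\lambda$, choose a line containing it and an orthonormal basis of the directions orthogonal to that line. Let $e$ be a basis vector or its negative. Round $e$ to a grid vector $u\in[-1,1]^d$ with $\|u-e\|_\infty\le1/k$. Let $h$ be the least multiple of $1/k$ that exceeds the maximum of $\langle u,\cdot\rangle$ on the corresponding arc of $\pi$. Call $W(u,h)$, if nonempty, a *tube wall* of this link.

The arc misses its tube walls. If $y\in X\setminus W(u,h)$ and the maximum is attained at $x$, then $\langle e,y-x\rangle\le(d+1)/k$. Hence any point of $X$ that misses all the tube walls of a link is within $C_dr$ of its line.

A union bound on the sphere gives a unit vector whose inner product with each of the at most $T$ unit line directions is at least $1/(C_dT)$ in absolute value. Round it to a grid vector $u_*$. If $x,y\in X$ both miss the tube walls of one link, then
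$$|\langle u_*,x-y\rangle|\le2/k\ \Longrightarrow\ \|x-y\|\le C_dTr.\tag{12}$$
Call all walls of the form $W(\pm u_*,h)$ *transversal*.

*Step 2: polytopes whose size does not depend on $k$.* Let $\mathcal G$ index the pieces, $X$, its facets, the two endpoints and the tube walls. For a piece, define $P_i$ as $K_i^+$ in (3), but use only two kinds of sets $B$:

- subsets of $\mathcal G$;
- sets consisting of some $B'\subseteq\mathcal G$ with $|B'|\le d$, together with the largest wall $W(u_*,h)$, or the largest wall $W(-u_*,h)$, that misses $K_{B'}$.

For a wall, put $P_i=K_i$. Then $P_i\supseteq K_i^+$, and the polytopes $P_i$ of all pieces are defined by at most $(2LMT)^{C_d}$ hyperplanes.

Let $S$ consist of members of $\mathcal G$ and transversal walls. We claim that
$$P_S\ne\emptyset\ \Longrightarrow\ K_S^-\ne\emptyset.\tag{13}$$
By Proposition 1b), it suffices to show that $K_S\neq\emptyset$. Put $S_0=S\cap\mathcal G$. Lemma 1 and the sets $B$ of the first kind give $K_{S_0}\ne\emptyset$.

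The transversal walls in $S$ restrict $\langle u_*,x\rangle$ to a nonempty interval. If $K_S$ were empty, this interval would miss the interval $\langle u_*,K_{S_0}\rangle$. A single transversal wall $W$ in $S$ would then miss $K_{S_0}$. By Lemma 1, it would miss $K_{B'}$ for some $B'\subseteq S_0$ with $|B'|\le d$. The corresponding set $B$ of the second kind would give $P_{B'}\cap W=\emptyset$, a contradiction. This proves (13).

*Step 3: pushing the path outward.* Inflate the sets $K_i^-$ and $P_i$ of this family by a radius $\rho<1/(k\sqrt d)$. By compactness, we can take $\rho>0$ so small that:

- inflation creates no new intersections among the $P_i$;
- any of the $K_i^-$ that have no common point on $\pi$ still have none;
- $\pi$ misses the inflated facets, and each arc misses its inflated tube walls.

By (13), Lemma 3 applies to the inflated sets. Run its flow backward. A backward orbit never enters an inflated $P_i$. If it starts outside the inflated $K_i^-$, it is outside $P_i$ after unit time.

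Let $\tilde\pi$ follow the backward orbit of the start for unit time, then $\Psi_1^{-1}\circ\pi$, and then the orbit that returns to the target. It avoids the facets, so it is a path.

Let $q(x)$ be the fraction of samples having a piece $i$ with $x\in P_i$. The second condition on $\rho$ gives $q\le\hat p^-(\pi)$ on the middle part of $\tilde\pi$. If the backward orbit of an endpoint meets $P_i$, then that endpoint lies in the inflated $P_i$. The endpoint is a wall, so the first condition and (13) place it in $K_i^-$. Therefore $q\le\hat p^-(\pi)$ on all of $\tilde\pi$.

The backward orbit of $x=\pi(\theta)$ avoids the tube walls of its link. It also avoids every wall $W(\pm u_*,h)$ with $h>\langle\pm u_*,x\rangle+1/k$, because $x$ is farther than $\rho$ from such a wall. So $\langle u_*,\cdot\rangle$ changes by at most $2/k$ along the orbit. By (12), $\tilde\pi$ stays within $C_dTr$ of a monotone reparametrization of $\lambda$.

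*Step 4: shortcuts.* The set $\Omega=\{x\in\operatorname{int}X:q(x)\le\hat p^-(\pi)\}$ is open and contains $\tilde\pi$. By Step 2 and Lemma 2, it is a union of at most $(2LMT)^{C_d}$ relatively open convex cells.

From the current point of $\tilde\pi$, go straight to $\tilde\pi(\theta_1)$, where $\theta_1$ is the supremum of the times at which $\tilde\pi$ is in the current cell. This segment lies in the cell, except possibly for its endpoint, which lies in $\Omega$. Unless $\theta_1$ is the final time, use the openness of $\Omega$ to go straight to a slightly later point of $\tilde\pi$, and repeat.

No cell is used twice. We obtain a polygonal path $\pi'$ in $\Omega$ with $N\le(2LMT)^{C_d}$ links, whose vertices lie in order on $\tilde\pi$. By Step 3, its length is at most $\operatorname{len}(\lambda)+2NC_dTr$. Since $\hat p^+\le q$, the lemma follows for large enough $a_d$. ∎

We now prove Theorem 2. For $k=\lceil F/\tau\rceil$, we have $\ln n\le C_d\ln(2LMT/\tau)$. So (7) implies the hypothesis of Proposition 2, and part a) follows from (4).

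On the event (4), a path $\pi$ with $p(\pi)\le\varepsilon-2\gamma$ satisfies $\hat p^-(\pi)\le\varepsilon-\gamma$. For b), apply Lemma 5 with $\lambda$ constant at the start and $r=\sqrt d$. For c), apply it with $\lambda=\pi$ and $r=1/k$. ∎

### 7) Proof of Theorem 3

Let $\pi$ be a path of finite positive length, and let $m\ge2$ be an integer to be chosen. A path of length zero needs no modification.

*Replacing one arc.* Consider an arc of $\pi$ of length $s$ that stays within distance $r\ge s/m$ of a monotone parametrization of its chord. Choose a cube in $X$ of side $\min\{1,3s\}$ that contains the arc in its interior. Intersect the obstacles with this cube and rescale it to $X$. Use the ends of the arc as start and target, and take $k=3m$. The rescaled value of $r$ is at least $1/k$.

By Proposition 2, some sample of size $M_0=\lceil C_d\ln(Lm/\gamma)/\gamma^2\rceil$ satisfies (4) for this local problem, with $\gamma/2$ in place of $\gamma$. This sample is used only to prove existence. Apply Lemma 5 to it with $T=1$, and put $F_0=(2LM_0)^{a_d}$.

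After scaling back, the arc is replaced by a polygonal arc with the same ends and at most $F_0$ links. Its length is at most $s+F_0r$. By the two sides of (4), its risk is at most $p(\pi)+\gamma$.

*Finding a flat scale.* Let $\Lambda_j$ be the length of the inscribed polygon obtained by dividing $\pi$ into $m^j$ arcs of equal length. These numbers are nondecreasing and at most $\operatorname{len}(\pi)$. Hence some $0\le j<m^2$ satisfies
$$\Lambda_{j+1}-\Lambda_j\le\operatorname{len}(\pi)/m^2.\tag{14}$$

Consider arc $\nu$ at level $j$, of length $s=\operatorname{len}(\pi)/m^j$. Let $e_\nu$ be the amount by which the length of its inscribed $m$-link polygon exceeds the length of its chord. Parametrize this polygon $g$ and the chord $h$ on $[0,1]$ at constant speed. Since $h'$ is constant and $\int_0^1g'=h'$,
$$\sup_\theta\|g(\theta)-h(\theta)\|^2\le\int_0^1\|g'-h'\|^2=\operatorname{len}(g)^2-\operatorname{len}(h)^2\le2se_\nu.$$
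Every point of each of the $m$ subarcs is within $s/m$ of every point of the corresponding link of $g$. So the arc is within $r_\nu=s/m+\sqrt{2se_\nu}$ of a monotone parametrization of its chord. By (14) and the Cauchy–Schwarz inequality,
$$\sum_\nu r_\nu\le3\operatorname{len}(\pi)/m.$$

*Conclusion.* Replace every arc at level $j$ as above. The resulting path has risk at most $p(\pi)+\gamma$, at most $F_0m^{m^2}$ links, and length at most $(1+3F_0/m)\operatorname{len}(\pi)$.

For fixed $d$, the number $F_0$ is bounded by a polynomial in $L$, $1/\gamma$ and $\ln m$. The choice $m=\lceil(L/(\gamma\tau))^{C_d}\rceil$, with $C_d$ large enough, therefore gives $3F_0/m\le\tau$. Taking $T=\lceil F_0m^{m^2}\rceil$ proves the first assertion.

For this $T$, the stated sample size implies (7). Theorem 2 then gives
$$J(\varepsilon)\le J_{\rm safe}(\varepsilon)\le J_T(\varepsilon-2\gamma)+\tau\le(1+\tau)J(\varepsilon-3\gamma)+\tau.\qquad∎$$
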